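# The Worst-Case Gap between Arcflow Models and One-Cut Models for the One-Dimensional Cutting Stock Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The arcflow model and the one-cut model of the one-dimensional cutting stock problem have the same continuous relaxation and, after the customary reductions, almost the same size. We compare them under the best possible reductions. A model is called tight if its relaxation gives the Gilmore–Gomory bound for all demands. Arcflow models may use any acyclic network, with several items on one arc.

We construct instances that have a tight one-cut model with at most $s$ cuts, whereas every tight arcflow model needs $2^{\Omega(\sqrt{s}/\log^{3/2}s)}$ arcs. These one-cut models also solve the integer problem, and each of their cuts produces an ordered length. Conversely, every tight one-cut model with $s$ cuts can be replaced by a tight arcflow model with $2^{O(\sqrt{s}\log s)}$ arcs. The worst-case size is therefore $\exp(s^{1/2+o(1)})$. If a roll holds at most $\kappa$ items, it is $s^{\Theta(\log\kappa)}$, provided that $\log\kappa$ lies between an absolute constant and $s^{1/5}$. The separating instances have very large roll lengths.

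**Key words:** Cutting and Packing, Cutting Stock Problem, Arcflow Model, One-Cut Model, Model Size, Pebble Games

## 1 Introduction and Preliminaries

In the one-dimensional cutting stock problem, rolls of length $L$ are cut into items of distinct lengths $l_1,\dots,l_m<L$, all data being positive integers. At least $b_i$ items of length $l_i$ have to be produced from as few rolls as possible. We study formulations in which the demands appear only on the right-hand side. Hence we call $E=(m,l,L)$ an instance and let $b$ range over $\mathbb Z_+^m$.

We write $D=\{l_1,\dots,l_m\}$ for the ordered lengths and $P=\{a\in\mathbb Z_+^m \mid l^\top a\le L\}$ for the patterns. The largest number of items in a pattern is denoted by $\kappa$, and we assume $\kappa\ge2$. Logarithms are binary. The reference formulation is due to Gilmore and Gomory [9]:

**Standard Model**

$$
\sum_{a\in P}x_a\to\min\qquad\text{s.t.}\qquad \sum_{a\in P}x_a\,a\ge b,\qquad x_a\in\mathbb Z_+\quad(a\in P). \tag{1}
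$$

Two classical formulations avoid the enumeration of $P$. The arcflow model [19] represents a pattern by a path in a network. The one-cut model [5] has a variable for each way of cutting a piece in two, and the resulting pieces may be cut again.

Martinovic, Scheithauer and Valério de Carvalho [16] proved that both formulations are equivalent to (1), also for the continuous relaxations; see also [4]. They applied corresponding reductions to the two models and found that the results differ by exactly $m$ variables and $m$ constraints. In their computations, the two models behave similarly.

That comparison concerns one particular reduction of each model. Other reductions are known, for instance graph compression [1], and further ones may be found. We therefore ask how the *smallest* arcflow model of an instance compares with its *smallest* one-cut model. We call a model *tight* if its relaxation has the same value as that of (1) for all demands. It is *exact* if the same holds for the integer problems. Our results are the following.

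- **Upper bound (Theorem 7).** If $E$ has a tight one-cut model with $s\ge 2$ cuts, then it has a tight arcflow model with
$$s^{O(\min\{\sqrt s,\ \sqrt{\log L},\ \log\kappa\})}$$
arcs. Here an arc may carry several items.
- **Lower bound (Theorem 13).** The terms $\sqrt s$ and $\sqrt{\log L}$ are best possible up to factors $O(\log^{5/2}s)$ and $O((\log\log L)^2)$, respectively. The term $\log\kappa$ is best possible up to a constant factor if it lies between an absolute constant and $s^{1/5}$. The one-cut models in these examples are exact.

Thus no reduction technique for networks can keep pace with the one-cut approach on all instances. The classical arcflow model has $O(mL)$ arcs, so a superpolynomial separation requires large roll lengths. Our results concern the worst case and make no claim about the usual benchmark instances.

The closest earlier work lies in complexity theory. One-cut models are flows in acyclic hypergraphs in the sense of [15], and they relate to arcflow models as monotone arithmetic circuits relate to monotone branching programs. Hrubeš and Yehudayoff [12] separated the latter two superpolynomially. Komarath, Pandey and Rahul [14] described such gaps by treewidth and pathwidth. Newton polytopes of monotone circuits, including circuits of high degree, are studied in [20].

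These results deal with specially chosen polynomials. A cutting stock model has to account for *all* solutions of one knapsack inequality, including those with trim loss. This is the main difficulty in our lower bound, and it is also the source of the square root in our upper bound.

We use several known ideas:

- the Parikh automaton of [7];
- exchange arguments for integer hulls [6, 10, 11];
- the encoding of equations in the digits of a knapsack constraint, as in [17];
- the use of coloured graphs and pebble games for lower bounds [2, 18].

Apart from standard facts of linear programming, only the two pebbling bounds in Theorem 11 are used without proof.

The next section defines the two classes of models. Section 3 proves the upper bounds. Section 4 constructs instances with small one-cut models, and Section 5 shows that their arcflow models are large.

## 2 Arcflow Models and One-Cut Models

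An *arcflow model* of $E$ is an acyclic directed multigraph with a source, a sink and arc labels $w(e)\in\mathbb Z_+^m$, such that the labels of every source–sink path add up to a pattern. We say that the model *generates* these patterns. Its size is the number of arcs. Writing $A^{\rm in}(v)$ and $A^{\rm out}(v)$ for the arcs entering and leaving $v$, we obtain the

**Arcflow Model**

$$
\begin{aligned}
&\sum_{e\in A^{\rm out}(\text{source})}x_e\to\min\\
\text{s.t.}\quad&\sum_{e\in A^{\rm in}(v)}x_e=\sum_{e\in A^{\rm out}(v)}x_e\qquad(v\ne\text{source},\text{sink}),\\
&\sum_e x_e\,w(e)\ge b,\qquad x_e\in\mathbb Z_+ .
\end{aligned}
$$

The vertices need not be positions on the roll, and no order of the items is prescribed. The definition covers the classical graph as well as its reduced, layered and compressed versions. It also covers (1), which consists of parallel arcs.

A *cut* is a pair $(p,q)$ of integers with $0<q<p\le L$. It divides a piece of length $p$ into pieces of lengths $q$ and $p-q$. A *one-cut model* is a finite set $M$ of cuts, and its size is $|M|$. Let $R$ consist of $L$, the ordered lengths and all lengths occurring in the cuts. Put $N_r=b_i$ for $r=l_i$ and $N_r=0$ otherwise. With $[\,\cdot\,]$ denoting the indicator of a condition, we obtain the

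**One-Cut Model**

$$
\begin{aligned}
&z\to\min\\
\text{s.t.}\quad&[r=L]\,z+\sum_{(p,q)\in M}\big([q=r]+[p-q=r]\big)\,y_{pq}\ \ge\sum_{(r,q)\in M}y_{rq}+N_r\qquad(r\in R),\\
&z,\ y_{pq}\in\mathbb Z_+ .
\end{aligned}
$$

Any piece may be cut again, including a piece of an ordered length. We call $M$ *ordered* if $q\in D$ for all $(p,q)\in M$, which is the convention for cuts in [5, 16]. Our upper bounds hold for all one-cut models, and our lower bounds use ordered ones.

A *cutting tree* is a binary tree of lengths in which the children of every inner vertex arise from a cut of $M$. Its root is $L$ unless stated otherwise. Its *yield* is the vector counting the leaves of lengths $l_1,\dots,l_m$. The model *generates* the yields of its cutting trees.

A pattern is *extreme* if it is the unique maximizer of $\pi^\top a$ over $P$ for some $\pi>0$.

**Lemma 1.** *Let $X\subseteq P$ be the nonempty set generated by a model of either type.*

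1. *The model is exact if and only if every pattern is dominated by an element of $X$.*
2. *The model is tight if and only if every pattern is dominated by a point of $\operatorname{conv}X$.*
3. *If $X$ contains all extreme patterns, then the model is tight.*

*In particular, exact models are tight.*

*Proof.* An integer flow of value $z$ decomposes into $z$ paths. An integer solution of the one-cut model can be carried out on $z$ rolls by treating the lengths in decreasing order, which gives $z$ cutting trees that meet the demands. Conversely, paths and trees add up to solutions. Hence either model has the same value as (1) with $P$ replaced by $X$. By scaling rational solutions, this also holds for the relaxations.

The conditions in the first two statements are therefore sufficient. Taking $b\in P$ shows that they are necessary.

Suppose that a pattern is not dominated by a point of $\operatorname{conv}X$. Then some $\pi\ge0$ gives it a larger value than all elements of $X$. After a small perturbation, $\pi$ is positive and has a unique maximizer over $P$. This maximizer is an extreme pattern outside $X$. ∎

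**Remark 2.** Passing from a network to a one-cut model is always cheap. Let $r(v)$ be the largest total item length on a path from $v$ to the sink, and put $r(\text{source})=L$. For an arc $e=(v,v')$ on a source–sink path we have $r(v)\ge l^\top w(e)+r(v')$. At most two cuts produce these two pieces from $r(v)$. The first piece is split into its items by $O(m\log\kappa)$ further cuts, using the binary expansions of the entries of $w(e)$. Thus a tight (exact) arcflow model with $N$ arcs gives a tight (exact) one-cut model, not necessarily ordered, with $O(Nm\log\kappa)$ cuts.

## 3 From One-Cut Models to Arcflow Models

In this section, $M$ is a tight one-cut model with $s\ge2$ cuts. We may delete the cuts that occur in no cutting tree. By tightness, every ordered length is produced by some cut. Hence

$$|R|\le 2s+1,\qquad m\le 2s. \tag{2}$$

A network can follow a cutting tree by remembering the pieces that still have to be processed. The following lemma is a variant of the construction in [7].

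**Lemma 3.** *For each $r\in R$, let $W_r\ni 0$ be a set of vectors $u\in\mathbb Z_+^m$ with $l^\top u\le r$. For every integer $k\ge0$ there is an arcflow model with at most*

$$\binom{|R|+k+2}{k+2}\Big(s+\sum_{r\in R}|W_r|\Big)$$

*arcs and the following property. Assign to each leaf of a cutting tree a vector of $W_r$, where $r$ is the length of the leaf. If at most $2^k$ of these vectors are nonzero, then the model generates their sum.*

*Proof.* The vertices are the multisets of at most $k+2$ elements of $R$. The source is $\{L\}$ and the sink is $\emptyset$. There are two kinds of arcs:

- an arc with label $0$ replaces one element by the two pieces of a cut;
- an arc with label $u\in W_r$ deletes one element $r$.

Each arc either decreases the total length, or keeps it and increases the cardinality. So the graph is acyclic. The labels of a path have total item length at most $L$.

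Consider a tree with $j\ge1$ nonzero leaves. Replace each maximal subtree without a nonzero leaf by a single leaf with vector $0$. At every inner vertex, first process the child with fewer nonzero leaves completely, and then the other child.

By induction on the size of the tree, at most $\lfloor\log j\rfloor+2$ pieces are present at any time. Indeed, while one piece waits, the first child is either deleted at once or has at most $j/2$ nonzero leaves. The case $j=0$ needs a single arc. ∎

**Corollary 4.** *There is an arcflow model of size at most $\min\{s^{O(\log\kappa)},2^{O(s)}\}$ that generates all yields of $M$. It is tight, and it is exact if $M$ is exact.*

*Proof.* Let $W_r$ consist of $0$ and, if $r=l_i$, the $i$-th unit vector. A cutting tree has at most $\kappa$ leaves of ordered length. Its depth is at most $s$, because no cut is repeated along a branch. Apply Lemma 3 with $k=\min\{\lceil\log\kappa\rceil,s\}$. ∎

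To improve on $2^{O(s)}$, we show that an extreme pattern cannot contain many item types with high multiplicity. The bound $L+1$ below follows from the familiar argument of [6, 10]. The point of the lemma is that $L$ can be replaced by a quantity depending only on $s$.

**Lemma 5.** *Every extreme pattern $a$ satisfies $\prod_{i=1}^m(a_i+1)\le\min\{2^{7s},\,L+1\}$.*

*Proof.* Let $\pi>0$ have the unique maximizer $a$. For $r\in R$, let $v_r$ be the largest $\pi$-value of the yield of a cutting tree with root $r$. Then

$$
v_p-v_q-v_{p-q}\ge0\quad((p,q)\in M),\qquad v_{l_i}-\pi_i\ge0\quad(1\le i\le m),\qquad v_r\ge0\quad(r\in R\setminus D). \tag{3}
$$

Each vertex of a cutting tree corresponds to one of these inequalities: an inner vertex to that of its cut, and a leaf to that of its length. The difference between $v_L$ and the value of the tree is the sum of the corresponding slacks. By tightness, trees with zero slack exist, and all of them have yield $a$.

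Now regard $(\pi,v)$ as unknowns. Keep the inequalities of (3) that hold with equality as equations. In the other ones, replace the right-hand side by $1$, and add $\pi_i\ge1$ for all $i$. A multiple of the original solution satisfies this system. All its solutions are nonnegative, so it has a vertex.

By (2), there are at most $4s+1$ unknowns. Each row, including its right-hand side, has squared Euclidean norm at most $6$. Multiply the vertex by the absolute value of its basis determinant. By Cramer's rule and Hadamard's inequality, we obtain an integer solution $(\pi',v')$ with

$$v'_L\le 6^{(4s+1)/2}<2^{7s}.$$

The trees with zero slack are the same as before. Hence $a$ is the only yield of value $v'_L$, and all other yields have smaller value. Since $\pi'>0$, Lemma 1 shows that $a$ is the unique maximizer of $\pi'$ over all of $P$.

Suppose that two distinct integer vectors $0\le u,u'\le a$ have the same $\pi'$-value. We may assume $l^\top u\le l^\top u'$. Then $a-u'+u$ is a second pattern of value $v_L'$, a contradiction. So these $\prod_i(a_i+1)$ vectors have distinct values in $\{0,\dots,v'_L\}$, which proves the first bound.

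They also have distinct lengths. Otherwise $a$ would be the midpoint of the two patterns $a\pm(u-u')$. This proves the second bound. ∎

The proof uses that there is only one capacity constraint: of two opposite exchanges, at least one is feasible. The same fact gives a counting lemma in the spirit of [11].

**Lemma 6.** *Let $r,\beta\ge1$ and $d\ge0$ be integers. For the capacity $r$, there are at most $(1+m\beta)^d$ extreme patterns that have at most $d$ nonzero entries, all smaller than $2^\beta$.*

*Proof.* Record the support of such a pattern $u$ and the numbers $\lfloor\log u_i\rfloor$ on the support. There are at most $(1+m\beta)^d$ possible records.

Suppose that $u\ne u'$ have the same record, with $l^\top u\le l^\top u'$. Then $2u-u'$ is nonnegative and has length at most $r$. Thus $u$ is the midpoint of two distinct patterns and is not extreme. ∎

**Theorem 7.** *If $E$ has a tight one-cut model with $s\ge2$ cuts, then it has a tight arcflow model of size*

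$$s^{O(\min\{\sqrt s,\ \sqrt{\log L},\ \log\kappa\})},$$

*where the implied constant is absolute.*

*Proof.* The bound involving $\kappa$ is Corollary 4. Put $\beta=\min\{7s,\lceil\log(L+1)\rceil\}$ and $t=\lceil\sqrt\beta\,\rceil$. Let $W_r$ consist of

- the vectors used in Corollary 4, and
- all extreme patterns for the capacity $r$ with at most $\beta/t$ nonzero entries, all smaller than $2^\beta$.

Lemma 6 and (2) give $|W_r|\le s^{O(\sqrt\beta)}$. Apply Lemma 3 with $k=t+\lceil\log|R|\rceil$. The resulting model has $s^{O(\sqrt\beta+\log s)}$ arcs. We show that it generates every extreme pattern.

Let $a$ be the unique maximizer of $\pi>0$. For each length, fix one optimal decision, namely a cut or the decision to stop. This defines a cutting tree with yield $a$ in which equal lengths have equal subtrees. For a length $r$ of this tree, let $n_r$ be its number of occurrences and $u^r$ the yield of its subtree. We note two properties.

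i) The subtrees with root $r$ are disjoint, so $n_ru^r\le a$.

ii) The vector $u^r$ is extreme for the capacity $r$. Otherwise, one copy of it could be replaced by a different vector of length at most $r$ and no smaller $\pi$-value. This would contradict the uniqueness of $a$.

Call $r$ *frequent* if $n_r\ge2^t$. In that case $a_i\ge2^t$ on the support of $u^r$. By Lemma 5, this support has at most $\beta/t$ elements, and all entries are below $2^\beta$. Hence $u^r\in W_r$.

Truncate every branch at its first frequent length, and assign $u^r$ to each leaf $r$. The assigned vectors add up to $a$. No inner vertex of the truncated tree is frequent, so the tree has at most $|R|\,2^t\le2^k$ leaves. By Lemma 3 the pattern $a$ is generated, and by Lemma 1 the model is tight.

It remains to remove the term $\log s$ from the exponent. If $\log s\le\sqrt\beta$, there is nothing to do. Otherwise $\beta=\lceil\log(L+1)\rceil$, and so $L<2^\beta<s^{\sqrt\beta}$. Then the classical model with $O(mL)$ arcs is already small enough. ∎

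## 4 Instances with Small One-Cut Models

A *binary dag* is an acyclic digraph with a single vertex without parent, the *root*, in which every vertex has either no children or two distinct children. The *height* of a vertex is the length of a longest path starting there.

Fix a binary dag $\Gamma$ with $n\ge3$ vertices whose root has height $h$, and a number $\chi\ge2$ of colours. We first describe a system of rewriting rules. We then turn the rules into item lengths and give an exact one-cut model.

### 4.1 Symbols and Rules

The *level* $\ell(v)$ of a vertex is four times its height. Put $H=4h$ and $K=2^H$.

Let $\nu(x)$ denote the largest power of two dividing a positive integer $x$. For an edge $(v,u)$ of $\Gamma$, let $\mu=\mu(v,u)$ maximize $\nu$ among the integers strictly between $\ell(u)$ and $\ell(v)-2$. Both numbers $\mu\pm\nu(\mu)$ are divisible by $2\nu(\mu)$, so

$$\mu-\nu(\mu)\le\ell(u)<\mu<\ell(v)-2\le\mu+\nu(\mu). \tag{4}$$

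We use the following *symbols*, where $c\in\{1,\dots,\chi\}$:

- $\langle v,c\rangle$ of level $\ell(v)$ for every vertex $v$. For the root only $c=1$ is allowed, and this symbol is called $g_0$.
- $\langle v,u,c\rangle$ of level $\ell(v)-2$ and $\langle v,u,c\rangle'$ of level $\mu(v,u)$ for every edge $(v,u)$.
- The *pads* $Y_0,\dots,Y_{H-1}$, where $Y_t$ has level $t$.

The symbols $\langle u,c\rangle$, $\langle v,u,c\rangle$ and $\langle v,u,c\rangle'$ carry the *tag* $(u,c)$. Pads have no tag. The *weight* of a symbol $g$ is $\operatorname{wt}(g)=2^{\ell(g)}$.

A *rule* consists of a symbol, its *head*, and a set of symbols of lower level, its *children*. There are three kinds.

i) **Terminal rules.** Every symbol except $g_0$ is the head of a rule without children.

ii) **Branching rules.** If $v$ has the children $u_1,u_2$, then $\langle v,c\rangle\to\langle v,u_1,c_1\rangle,\langle v,u_2,c_2\rangle$ is a rule for all admissible $c,c_1,c_2$.

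iii) **Descending rules.** Let $(g,g')$ be one of the pairs $(\langle v,u,c\rangle,\langle v,u,c\rangle')$ or $(\langle v,u,c\rangle',\langle u,c\rangle)$. Then $g\to g',Y_{\ell(g')},\dots,Y_{\ell(g)-2}$ is a rule. The list of pads may be empty.

There are $O(n\chi)$ symbols and $O(n\chi^3)$ rules. In every nonterminal rule, the children together have half the weight of the head. The weight $\operatorname{wt}(\rho)$ of a rule is the weight of its head minus that of its children. It is a power of two between $1$ and $K/2$.

For a multiset $p$ of rules and a symbol $g$, put

$$\Delta_g(p)=[g=g_0]+\#\{\rho\in p\mid g\text{ is a child of }\rho\}-\#\{\rho\in p\mid g\text{ is the head of }\rho\}.$$

We call $p$ *balanced* if $\Delta(p)=0$.

Next we list sets of symbols $T_1,\dots,T_J$, where $J=O(n\chi)$. We go through the levels from $H$ down to $0$. For each level we list first the set of all its symbols, and then each of its symbols as a singleton. Define

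$$\sigma_0(p)=\sum_{\rho\in p}\operatorname{wt}(\rho)-K,\qquad \sigma_j(p)=-\sum_{g\in T_j}\Delta_g(p)\quad(1\le j\le J).$$

The capacity constraint will compare these numbers with zero lexicographically.

### 4.2 The Item Lengths

Let $B=(K+1)^2$ and $\varepsilon_j=B^{2(J-j)}$ for $0\le j\le J$. Put $\delta_j=\varepsilon_j/B$ for $j<J$, and $\delta_J=0$. For $0\le j\le J$, a symbol $g$ and a rule $\rho$, define

$$
\lambda_j(g)=\operatorname{wt}(g)(\varepsilon_0+\delta_j)+\sum_{\substack{1\le i\le j\\ g\in T_i}}\varepsilon_i,\qquad
\lambda_j(\rho)=\lambda_j(\text{head of }\rho)-\sum_{g\text{ child of }\rho}\lambda_j(g).
$$

The roll length is $L=\lambda_J(g_0)$, and we put $\theta_j=\lambda_j(g_0)-L$. The item lengths of the instance $E(\Gamma,\chi)$ are the numbers

$$\lambda_j(\rho)\quad\text{and}\quad\lambda_j(\rho)-\theta_j\qquad(\rho\text{ a rule},\ 0\le j\le J).$$

We call them the *ordinary* and the *shortened* item of rule $\rho$ and *version* $j$. If a length has several descriptions, it is a single item type and any description may be used. The lower bound will come from the items of version $J$. The other items serve to handle patterns with trim loss by ordered cuts.

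The numbers $\varepsilon_0,\delta_0,\varepsilon_1,\dots,\delta_{J-1},\varepsilon_J$ are decreasing powers of $B$. The definitions express $L$ and each item length in these numbers with integer coefficients of absolute value at most $K$. Subtracting $\theta_j$, $j<J$, lowers the coefficient of $\delta_j$ by $K$ and leaves all earlier coefficients unchanged. Since $(K+2)K=B-1$, we have the following principle.

**(S)** *The sign of a signed sum of at most $K+2$ such lengths is the sign of its first nonzero coefficient.*

**Lemma 8.** *The instance $E(\Gamma,\chi)$ has the following properties.*

1. *All item lengths lie strictly between $0$ and $L$. Moreover, $\kappa\le K$ and $\log L=O(n\chi h)$.*
2. *We have $0\le\theta_j<\varepsilon_j$. An item of rule $\rho$ and version at least $j$ has length at most $\lambda_j(\rho)$.*
3. *The lengths $\lambda_J(\rho)$ are distinct. A multiset of them has total length $L$ if and only if its rules are balanced.*
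4. *Let $p$ be the multiset of rules of a pattern. Then there is an index $j$ such that all items have version at least $j$, and*
$$\sigma_0(p)=\dots=\sigma_{j-1}(p)=0,\qquad\sigma_j(p)\le0. \tag{5}$$
*If $\sigma_j(p)=0$ and $j<J$, then the pattern contains a shortened item of version $j$.*

*Proof.* The coefficient of $\varepsilon_0$ in an item length is the weight of its rule, and in $L$ it is $K$. By (S), all items lie between $0$ and $L$, and $K+1$ items never fit on a roll. Furthermore, $L<(K+1)B^{2J}$. This proves the first statement.

For $j<j'$, the first nonzero coefficient of $\lambda_j(\rho)-\lambda_{j'}(\rho)$ is that of $\delta_j$, and it is positive. The same holds with $g_0$ in place of $\rho$. Together with $\theta_j\le K\delta_j<\varepsilon_j$, this gives the second statement.

The coefficients of $\lambda_J(\rho)$ that belong to singletons determine $\rho$. Moreover,

$$\sum_{\rho\in p}\lambda_J(\rho)-L=\sum_{j=0}^J\sigma_j(p)\,\varepsilon_j=-\sum_g\Delta_g(p)\,\lambda_J(g).$$

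A multiset of total length $L$ has at most $K$ elements, so (S) gives the third statement.

For the last statement, let $j$ be the least index such that $\sigma_j(p)\ne0$ or the pattern contains an item of version $j$. Consider the total item length minus $L$. All coefficients before that of $\varepsilon_j$ vanish, and the coefficient of $\varepsilon_j$ is $\sigma_j(p)$. Hence (5) follows from (S).

If $\sigma_j(p)=0$ and $j<J$, then items of version $j$ are present. If all of them were ordinary, the coefficient of $\delta_j$ would be positive and the pattern would be too long. ∎

### 4.3 The Cuts

Fix $j\in\{0,\dots,J\}$. Let $t$ be the level of the symbols in $T_j$, where $t=H+1$ for $j=0$. A piece of length $f_i=2^i(\varepsilon_0+\delta_j)$ is called a *blank* of weight $2^i$.

If $\ell(g)<t$, then $\lambda_j(g)$ is the blank of weight $\operatorname{wt}(g)$. Likewise, if the head of $\rho$ has level below $t$, then $\lambda_j(\rho)$ is the blank of weight $\operatorname{wt}(\rho)$. The auxiliary set $M_j$ consists of the following cuts, in which we temporarily allow pieces longer than $L$.

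**(a)** For $1\le i\le\min\{t,H\}$, cut $f_{i-1}$ from $f_i$.

**(b)** If $1\le t\le H$, then for every symbol $g$ of level $t$, cut $f_{t-1}$ from $\lambda_j(g)$, and cut $f_{t-1}$ again from the rest. What remains after both cuts is a positive multiple of $\varepsilon_j$.

**(c)** Let $\rho$ be a nonterminal rule whose head $g$ has level above $t$. Starting from $\lambda_j(g)$, cut off $\lambda_j(\rho)$. Then cut off, one at a time, the lengths $\lambda_j(g')$ of the children $g'$ of level at least $t$, taking the pads last. The final cut is omitted if nothing would remain.

The remainder in (c) is the total length of the children of level below $t$. If there are such children, it equals $f_t$:

- For a branching rule, this case occurs only if $t=\ell(g)-1$, and then the two children have total weight $2^t$.
- For a descending rule, the children in question are $g',Y_{\ell(g')},\dots,Y_{t-1}$, which have total weight $2^t$.

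The pads in (c) are removed in the following order. If a remainder $f_t$ is left, we remove them by decreasing level. Otherwise, we start at the end of the list whose level is farther from the number $\mu(v,u)$ of the underlying edge.

In every cut of $M_j$, the piece that is cut off is an ordinary item of version $j$. For children this holds because of the terminal rules, and for blanks because of the terminal rules of the pads.

The model $M$ is built in two steps.

1. For each $j$ and each $(r,q)\in M_j$, take those of the pairs
$$(r,\,q),\qquad(r-\theta_j,\,q),\qquad(r-\theta_j,\,q-\theta_j) \tag{6}$$
that are cuts in the sense of Section 2.
2. Let $r$ be $L$, an item length or a length occurring in the first step. If some item is shorter than $r$, add the cut that removes the longest such item from $r$.

By repeating cuts of the second step, each of these lengths $r$ can be trimmed to any shorter item. Clearly, $M$ is ordered.

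**Lemma 9.** *The model $M$ has $O\big(n\chi\,(n\chi^3+h\log(2h))\big)$ cuts.*

*Proof.* Fix $j$. Apart from the removal of pads in (c), the set $M_j$ has $O(n\chi^3)$ cuts. A pad is always removed from a piece of length $\sum_{i\in I}\lambda_j(Y_i)$, possibly increased by $f_t$, where $I$ is an interval of levels.

If $f_t$ is present, then $I$ starts at $t$. This gives at most $H$ cuts.

Otherwise, by (4), the interval $I$ has at most $\nu(\mu)$ elements, and its fixed end is $\mu$ or $\mu-2$. This gives at most $2\sum_{\mu=1}^H\nu(\mu)=O(H\log H)$ cuts.

Now sum over the $O(n\chi)$ values of $j$. There are $O(n^2\chi^4)$ item lengths, so the second step does not change the order of the bound. ∎

**Theorem 10.** *The ordered one-cut model $M$ is exact for $E(\Gamma,\chi)$.*

*Proof.* Consider a pattern. Let $p$ and $j$ be as in Lemma 8, and let $t$ be as above. We first use $M_j$ to cut the slightly longer piece $\lambda_j(g_0)=L+\theta_j$ such that the following holds.

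**(A)** *Every $\rho\in p$ receives its own piece, of length $\lambda_j(\rho)$ or $\lambda_j(\rho)+\varepsilon_j$. Every unused piece has length at least $\varepsilon_j$.*

We need a simple fact about blanks. Suppose that blanks of weight $2^i$ are available, and that blanks of weight at most $2^i$ are requested whose total weight does not exceed the available weight. Then all requests can be met by halving. Indeed, we serve the requests of weight $2^i$, halve the remaining pieces, and continue.

For $j=0$ we have $\lambda_0(g_0)=f_H$, all $\lambda_0(\rho)$ are blanks, and $\sigma_0(p)\le0$. So (A) follows from this fact. For $j\ge1$ we proceed in three stages.

i) **Heads above level $t$.** By (5), we have $\Delta_g(p)=0$ for all symbols $g$ above level $t$. We process these symbols by decreasing level. When $g$ is reached, the number of pieces representing $g$ equals the number of rules in $p$ with head $g$. A terminal rule receives such a piece as it is. For a nonterminal rule we apply (c).

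After this stage, the unassigned pieces are blanks $f_t$ and pieces representing symbols of level $t$. For each symbol $g$ of level $t$, the number of its pieces minus the number of rules in $p$ with head $g$ equals $\Delta_g(p)$.

ii) **Heads of level $t$.** We assign these rules to distinct pieces of level $t$, such that each piece exceeds the $\lambda_j$-length of the head by $0$ or $\varepsilon_j$.

*Case 1:* $T_j$ is the first set listed for level $t$. Then all symbols of this level have the same $\lambda_j$-length. Since $\sigma_j(p)\le0$, there are enough pieces.

*Case 2:* $T_j=\{g\}$ is a later set. By (5), the level as a whole has as many pieces as rules. The same is true for each symbol listed before $g$, and $g$ has at least as many pieces as rules. Rules with one of these heads receive a piece of their own symbol. The other rules have heads listed after $g$, which all have the same $\lambda_j$-length. The remaining pieces have this length or, if they represent $g$, are longer by $\varepsilon_j$. We match them arbitrarily.

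In both cases, a terminal rule keeps its whole piece. For a nonterminal rule, $\lambda_j(\rho)$ is the length of its head minus $f_{t-1}$, so we apply the first cut of (b). If $t\ge1$, we apply both cuts of (b) to each unassigned piece of level $t$.

iii) **Heads below level $t$.** If $t=0$, no rules remain. Otherwise, the available blanks $f_t$ and $f_{t-1}$ have total weight $K$ minus the weight of the rules served so far. Since $\sigma_0(p)=0$, this equals the weight of the remaining rules. These rules request blanks of weight at most $2^{t-1}$, so they can be served by (a).

This proves (A). If $j=J$, then $\theta_j=0$ and we have cut a roll of length $L$.

Let $j<J$. We claim that some final piece can be shortened by $\theta_j$ such that it remains positive and, if it is assigned, still holds its item.

- If $\sigma_j(p)=0$, we take the piece of a shortened item of version $j$, which exists by Lemma 8.
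- If $\sigma_j(p)<0$, then (5) gives $\sum_{\rho\in p}\lambda_j(\rho)<\lambda_j(g_0)$. By (A), some piece is unused or too long, and it has at least $\varepsilon_j>\theta_j$ to spare.

Subtract $\theta_j$ from this piece and from all its ancestors. The root now has length $L$, and every cut is of one of the forms (6).

In either case, every item of the pattern has its own piece, which is long enough by Lemma 8. After trimming, we obtain a cutting tree of $M$ whose yield dominates the pattern. Lemma 1 completes the proof. ∎

## 5 A Comparison of the Smallest Models

We now show that an arcflow model of $E(\Gamma,\chi)$ has to distinguish the colours of many vertices at once. Their number is measured by the *black-white pebble game* [3].

Each vertex of $\Gamma$ holds at most one pebble. A white pebble may be placed, and a black pebble removed, at any time. A black pebble may be placed on $v$, and a white pebble removed from $v$, only if all children of $v$ hold pebbles.

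Let $\operatorname{bw}(\Gamma)$ be the least number of pebbles that suffices for a play that starts and ends without pebbles and pebbles the root at some time. Requiring instead that a single black pebble remains on the root changes this number by at most one. In the literature the edges are usually reversed, so that the root is the sink.

**Theorem 11 (Gilbert and Tarjan [8]; Klawe [13]).**

1. *For all large $n$, there is a binary dag $\Gamma$ with $\Theta(n)$ vertices and $\operatorname{bw}(\Gamma)=\Omega(n/\log n)$.*
2. *The pyramid of height $h$ is a binary dag $\Gamma$ with $\binom{h+2}{2}$ vertices and $\operatorname{bw}(\Gamma)\ge h/2-O(1)$.*

**Theorem 12.** *Every tight arcflow model of $E(\Gamma,\chi)$ has at least $\chi^{\operatorname{bw}(\Gamma)-1}$ arcs.*

*Proof.* We identify each rule with its item of version $J$. Consider the $\chi^{n-1}$ colourings $\varphi$ of the vertices in which the root has colour $1$. Let $U_\varphi$ consist of

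- the branching and descending rules in which all tags have the form $(v,\varphi(v))$,
- the terminal rules of the symbols $\langle v,\varphi(v)\rangle$ for the childless vertices $v$, and
- the terminal rules of the pads.

Each symbol occurring in $U_\varphi$ is the head of exactly one rule of $U_\varphi$. Solving $\Delta=0$ by decreasing level shows that there is exactly one balanced multiset $a^\varphi$ supported on $U_\varphi$. By Lemma 8, it is the only pattern of length $L$ supported on $U_\varphi$.

i) **Each $a^\varphi$ is generated.** By tightness, $a^\varphi$ is dominated by a convex combination of generated patterns. Since $l>0$ and $l^\top a^\varphi=L$, it equals this combination. All patterns in the combination then have length $L$ and are supported on $U_\varphi$, so they equal $a^\varphi$. For every $\varphi$, we fix one path with label sum $a^\varphi$.

ii) **A vertex of the network determines $\Delta$.** Suppose that two of the fixed paths pass through the same vertex. Let $p,p'$ be their label sums before this vertex, and $\bar p,\bar p'$ their label sums after it. Then $p+\bar p'$ and $p'+\bar p$ are patterns whose lengths add up to $2L$. Hence both have length $L$ and are balanced. As $\Delta$ is affine,

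$$\Delta(p+\bar p')=0=\Delta(p'+\bar p')\quad\text{implies}\quad\Delta(p)=\Delta(p').$$

Let $e$ be an arc on a fixed path, and let $p$ be the label sum before $e$. Define $Z(e)$ as the set of tags of those symbols $g$ that satisfy $\Delta_g(p)\ne0$ or occur in a rule of $w(e)$. By the above, $Z(e)$ depends only on $e$. If the path of $\varphi$ uses $e$, then all elements of $Z(e)$ have the form $(v,\varphi(v))$.

iii) **Each fixed path has an arc $e$ with $|Z(e)|\ge\operatorname{bw}(\Gamma)$.** Follow the path, and add the rules of each label one at a time to the current multiset $p$. For a vertex $u$ of $\Gamma$, let $d_u$ be the sum of $\Delta_g(p)$ over all symbols $g$ with tag $(u,\varphi(u))$. At the beginning, $d$ is the unit vector of the root. At the end, $d=0$.

Descending rules and terminal rules of pads do not change $d$. Every other rule of $U_\varphi$ lowers one entry $d_v$ by one and raises the entries of the children of $v$ by one.

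We keep a white pebble on the vertices with $d_u>0$ and a black pebble on those with $d_u<0$. The play starts by placing a white pebble on the root. A step that lowers $d_v$ is carried out as follows.

1. Place a white pebble on each child $u$ with $d_u=0$. Now all children of $v$ hold pebbles.
2. If $d_v$ changes from $1$ to $0$, remove the white pebble from $v$. If it changes from $0$ to $-1$, place a black pebble on $v$.
3. Remove the black pebble from each child whose entry changes from $-1$ to $0$.

This is a legal play that ends without pebbles. While the arc $e$ is processed, every pebbled vertex appears in $Z(e)$. The claim follows.

iv) **Counting.** An arc with $|Z(e)|\ge\operatorname{bw}(\Gamma)$ prescribes the colours of at least $\operatorname{bw}(\Gamma)$ vertices. It therefore lies on at most $\chi^{n-\operatorname{bw}(\Gamma)}$ of the $\chi^{n-1}$ fixed paths. Each fixed path contains such an arc, so there are at least $\chi^{\operatorname{bw}(\Gamma)-1}$ of them. ∎

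**Theorem 13.** *There are absolute constants $c>0$ and $s_0$ such that the following statements hold for all $s\ge s_0$.*

1. *There is an instance with $\log L\le s$ that has an exact ordered one-cut model with at most $s$ cuts, whereas every tight arcflow model has at least*
$$2^{\,c\sqrt s/(\log s)^{3/2}}$$
*arcs. For the same instance, the number of arcs is also at least $s^{\,c\sqrt{\log L}/(\log\log L)^2}$.*
2. *For every integer $\bar\kappa$ with $1/c\le\log\bar\kappa\le s^{1/5}$, there is an instance with $\kappa\le\bar\kappa$ that has an exact ordered one-cut model with at most $s$ cuts, whereas every tight arcflow model has at least $s^{\,c\log\bar\kappa}$ arcs.*

*Proof.* For the first statement, take $\chi=2$ and a graph from the first part of Theorem 11. Since $h=O(n)$, Lemma 9 and Theorem 10 give an exact ordered model with $O(n^2\log n)$ cuts. Lemma 8 gives $\log L=O(n^2)$. Choose $n$ as a sufficiently small constant multiple of $\sqrt{s/\log s}$, so that both quantities are at most $s$.

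By Theorem 12, every tight arcflow model has $2^{\Omega(n/\log n)}$ arcs. This is the first bound. Furthermore, $\log L\ge J=\Omega(n)$. Hence $\log s$ and $\log\log L$ are both $\Theta(\log n)$, while $n=\Omega(\sqrt{\log L})$. This gives the second bound.

For the second statement, take the pyramid of height $h=\lfloor\frac14\log\bar\kappa\rfloor$. Then $\kappa\le2^{4h}\le\bar\kappa$, and Lemma 9 gives $O(h^4\chi^4)$ cuts. Choose $\chi=\lfloor c's^{1/4}/h\rfloor$, with a constant $c'>0$ so small that there are at most $s$ cuts. Since $h\le s^{1/5}$, we have $\chi\ge s^{1/25}$ for large $s$.

By Theorems 11 and 12, every tight arcflow model has at least $\chi^{h/2-O(1)}$ arcs. This is $s^{\Omega(\log\bar\kappa)}$ once $h$ exceeds an absolute constant. ∎

**Remark 14.** An arcflow model below these bounds does not even have a bounded additive error. By Lemma 1, there is a pattern $a$ for which its relaxation, with $b=a$, is infeasible or has a value larger than $1$. For $b=Na$, the error grows at least linearly in $N$, although $N$ rolls suffice.

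## 6 Conclusions

We compared arcflow models and one-cut models when each may be reduced as far as the Gilmore–Gomory bound permits. Among the instances with a tight one-cut model of size at most $s$, the smallest tight arcflow model has worst-case size between

$$2^{\Omega(\sqrt s/\log^{3/2}s)}\qquad\text{and}\qquad2^{O(\sqrt s\log s)}.$$

In the opposite direction, the loss is at most a factor $O(m\log\kappa)$ if cuts need not be ordered. The near equality of sizes found in [16] is thus a property of the reductions used there. A one-cut model can divide both parts of a cut independently, while a path has to remember one part as it processes the other.

Two questions remain open. The first concerns the logarithmic factors in the exponent. The second is whether an exact one-cut model can always be replaced by an *exact* arcflow model of size $\exp(s^{1/2+o(1)})$. Our lower bounds apply to exact models, and Corollary 4 matches them in the range of the second part of Theorem 13. In terms of $s$ alone, however, we have only the upper bound $2^{O(s)}$ for exact models.
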